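# Fixed Point Iterations for Real Functions by Means of Higher Order

Claude

*Autonomous unpublished manuscript*

We extend the Borwein–Borwein theorem for continuous self-maps of an interval from weighted means to averaging matrices whose rows have a limiting profile satisfying a frequency condition. We show that the Cesàro and Hölder iterations of order $\alpha>0$ converge for all continuous self-maps exactly when $\alpha\le2$; the case $\alpha=2$ answers a question of Borwein and Borwein. We also find the critical Lipschitz constant for Hölder means of order greater than two and for Cesàro means of integer order greater than two, and the exact convergence condition for segmenting iterations of $L$-Lipschitz maps ($L\ge1$) with steps at most $2/(L+1)$.

## 1. Mann Iterations with a Profile

Let $f:[a,b]\to[a,b]$ be continuous, with fixed point set $F$, and put
$$g(x):=f(x)-x,\qquad V(x):=\int_a^x g(\xi)\,d\xi .$$
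A lower triangular row stochastic matrix $A=[a_{n,j}]$ generates the *Mann iteration* [9]
$$u_1\in[a,b],\qquad x_n:=\sum_{j=1}^n a_{n,j}u_j,\qquad u_{n+1}:=f(x_n). \tag{1}$$
Weighted means give the *segmenting* iteration
$$x_{n+1}:=(1-t_n)x_n+t_nf(x_n),\qquad t_n\in[0,1]. \tag{2}$$
Borwein and Borwein [2, Theorem 7] prove that (2) converges to a fixed point if $\sum t_n=\infty$ and either (a) $t_n\to0$, or (b) $f$ is $L$-Lipschitz and $\limsup t_n<2/(L+1)$. Their proof uses the fact that $x_{n+1}$ lies between $x_n$ and $f(x_n)$. Means of higher order lack this property, and we replace it by a condition on the shape of the rows.

A *clock* is a strictly increasing sequence $\tau_n\to\infty$ with $\tau_{n+1}-\tau_n\to0$. Put $I_1:=(-\infty,\tau_1)$ and $I_j:=[\tau_{j-1},\tau_j)$ for $j\ge2$. Let $k$ be a probability density on $(0,\infty)$ with finite mean, extended by zero, and write
$$k_{n,j}:=\int_{I_j}k(\tau_n-\sigma)\,d\sigma,\qquad K(s):=\int_0^\infty e^{-sr}k(r)\,dr .$$
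We say that $A$ has *profile* $k$ if, for some clock and some nonincreasing integrable $H$ on $[0,\infty)$,
$$\sum_{j=1}^n|a_{n,j}-k_{n,j}|\to0, \tag{3}$$
$$\sum_{j:\ \tau_j\le\tau_n-r}a_{n,j}\le H(r)\qquad(n\ge1,\ r\ge0). \tag{4}$$

For example, suppose that $0<t_n<1$, $t_n\to0$ and $\sum t_n=\infty$. With $\tau_n:=-\sum_{j<n}\log(1-t_j)$ and $k(r):=e^{-r}$, the matrix of (2) is exactly $[k_{n,j}]$. Section 3 gives further examples.

For the rest of this section $A$ has profile $k$. We identify a sequence $\{w_j\}$ with the step function $w$ equal to $w_j$ on $I_j$. By (3) and continuity of translation in $L^1$, there are $\varepsilon_n\to0$, independent of $w$, with
$$\Big|\sum_j a_{n,j}w_j-(k*w)(t)\Big|\le\varepsilon_n\sup_{\sigma\le t}|w(\sigma)|\qquad(t\in I_{n+1}). \tag{5}$$
Put $y:=k*u$. Then $y$ is uniformly continuous, $y(\tau_n)-x_n\to0$, and $u(t)-f(y(t))\to0$ as $t\to\infty$. In particular $x_{n+1}-x_n\to0$, so the cluster points of $\{x_n\}$ form an interval $J$.

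Let $\Omega$ be the set of locally uniform limits of translates $y(T_j+\cdot)$ with $T_j\to\infty$. If $X$ is such a limit, then $u(T_j+\cdot)\to f(X)$ locally uniformly. Hence $\Omega$ is contained in the set $\mathcal S$ of continuous solutions $X:\mathbb R\to[a,b]$ of
$$X=k*f(X). \tag{6}$$
Both sets are translation invariant and, by the Arzelà–Ascoli theorem, compact. The constants in $\mathcal S$ are the points of $F$.

**PROPOSITION 1.** *If every member of $\Omega$ is constant, then $\{x_n\}$ converges to a fixed point of $f$.*

*Proof.* If $x_{n_j}\to c$, then $y(\tau_{n_j}+\cdot)\to c$ locally uniformly. Thus $J\subset F$. Suppose that $J=[c-2\varepsilon,c+2\varepsilon]$ with $\varepsilon>0$.

Choose $\delta>0$ with $\int_{2\delta}^\infty k>\frac12$, and then $R>\delta$ with $4(b-a)\int_{R-\delta}^\infty H\le\varepsilon\delta$. There is a large $T$ with the following properties:

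(i) $|x_n-c|\le\varepsilon$ whenever $T-R-1\le\tau_n\le T$;

(ii) $\tau_j>T-R$ implies $j\ge2$ and $\tau_{j-1}\ge T-R-1$;

(iii) each row with $\tau_n>T$ gives mass at least $\frac12$ to $\{j:\tau_j\le\tau_n-\delta\}$.

Define
$$w(t):=\frac{2(b-a)}{\delta}\int_{-\delta}^{\max(t-T,-\delta)}H(R+\sigma)\,d\sigma .$$
Then $w$ is nondecreasing, $0\le w\le\varepsilon/2$, and $w(t)-w(t-\delta)\ge2(b-a)H(R+t-T)$ for $t>T$.

We claim that $|x_n-c|\le\varepsilon+w(\tau_n)$ whenever $\tau_n\ge T-R-1$. By (i) this holds for $\tau_n\le T$. Let $\tau_n>T$ and assume the claim for earlier indices. If $j\le n$ and $\tau_j>T-R$, then $x_{j-1}\in J\subset F$, so $u_j=x_{j-1}$ and $|u_j-c|\le\varepsilon+w(\tau_j)$. Using (4) for the other $j$, and then (iii), we get
$$\begin{aligned}|x_n-c|&\le\varepsilon+\sum_ja_{n,j}w(\tau_j)+(b-a)H(R+\tau_n-T)\\&\le\varepsilon+\tfrac12\big(w(\tau_n)+w(\tau_n-\delta)\big)+(b-a)H(R+\tau_n-T)\le\varepsilon+w(\tau_n).\end{aligned}$$
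This proves the claim. But then $c+2\varepsilon$ is not a cluster point, a contradiction. ∎

We next assume that $k$ is of bounded variation on $\mathbb R$, with
$$\int_{[0,\infty)}(1+r)\,|dk|(r)<\infty, \tag{7}$$
and that
$$m(\omega):=-\frac{\operatorname{Im}K(i\omega)}{\omega}+\eta\big(1-L^2|K(i\omega)|^2\big)>0\qquad(\omega\ne0). \tag{8}$$
Here either $\eta=0$, in which case all terms containing $\eta$ are omitted, or $\eta>0$ and $f$ is $L$-Lipschitz.

Fix a real even Schwartz function $\psi$ with $0<\hat\psi(\omega)^2\le m(\omega)$ for $\omega\neq0$. One may take for $\hat\psi$ a rapidly convergent sum of even nonnegative smooth bumps supported away from $0$. Let $\nu$ be the measure $(k+|\psi'|)\,dr+|dk|$, and let $N(r):=\nu\{\sigma:|\sigma|\ge r\}$. Then $N$ is integrable on $[0,\infty)$. For bounded measurable $U$ put
$$B_U(t):=\int_{\mathbb R}|U(t+\sigma)-U(t)|\,N(|\sigma|)\,d\sigma,\qquad D_U(t):=(\psi'*U)(t)^2 .$$

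**LEMMA 2.** *Assume (7) and (8). There is a constant $C$ such that, for $X\in\mathcal S$, $U:=f(X)$ and $S\le T$,*
$$\int_S^TD_U\le V(X(T))-V(X(S))+C\big(B_U(S)+B_U(T)\big). \tag{9}$$

*Proof.* Let $\tilde U$ equal $U$ on $[S,T]$, $U(S)$ to the left of $S$, and $U(T)$ to the right of $T$. Put $\tilde X:=k*\tilde U$. The derivatives $X'=dk*U$ and $\tilde X'=dk*\tilde U$ are continuous and are bounded independently of $X,S,T$. Set
$$\Phi:=(U-X)X'+\eta(U'^2-L^2X'^2),$$
and define $\tilde\Phi$ in the same way from $\tilde U,\tilde X$. If $\eta>0$, then $U$ is Lipschitz and $|U'|\le L|X'|$ almost everywhere. So in either case
$$\int_S^T\Phi\le\int_S^Tg(X)X'=V(X(T))-V(X(S)). \tag{10}$$

The distribution $\mu:=\tilde U'$ has compact support. The functions $\tilde U-\tilde X$ and $\tilde X'$ vanish for $t<S$ and are $O(N(t-T))$ for $t>T$. Hence they lie in $L^1\cap L^2$. Their Fourier transforms are $(1-K(i\omega))\hat\mu/(i\omega)$ and $K(i\omega)\hat\mu$. Taking real parts in Parseval's formula gives
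$$\int_{\mathbb R}\tilde\Phi=\frac1{2\pi}\int m|\hat\mu|^2\ge\frac1{2\pi}\int\hat\psi^2|\hat\mu|^2=\int_{\mathbb R}D_{\tilde U}. \tag{11}$$

It remains to estimate the effect of the truncation. Each of $|X-\tilde X|$, $|X'-\tilde X'|$ and $|\psi'*(U-\tilde U)|$ is at most $\nu*|U-\tilde U|$, and
$$\int_S^T\nu*|U-\tilde U|=\int_{\mathbb R}|U-\tilde U|(\sigma)\,\nu([S-\sigma,T-\sigma])\,d\sigma\le B_U(S)+B_U(T).$$
Since $U=\tilde U$ on $[S,T]$, the integrals of $|\Phi-\tilde\Phi|$ and $|D_U-D_{\tilde U}|$ over $[S,T]$ are at most a fixed multiple of $B_U(S)+B_U(T)$.

For $t<S$ we have $\tilde\Phi=0$. For $t>T$ we have $\tilde\Phi\le|\tilde U-\tilde X|\,|\tilde X'|$, and
$$\int_T^\infty|\tilde U-\tilde X|\le\int_{-\infty}^T|\tilde U(\sigma)-U(T)|\,N(T-\sigma)\,d\sigma\le B_U(T)+B_U(S).$$
Now (9) follows from (10) and (11). ∎

**PROPOSITION 3.** *Assume (7) and (8). Then every member of $\Omega$ is constant.*

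*Proof.* Let $X\in\mathcal S$ and $U:=f(X)$. If $D_U\equiv0$, then $\hat U$ is supported at $0$. So $U$ is a bounded polynomial and $X$ is constant. In general (9) shows that $\int_{\mathbb R}D_U<\infty$. Hence every limit of translates $X(T_j+\cdot)$ with $T_j\to\pm\infty$ is a constant in $F$.

Suppose that $X\in\Omega$ is not constant, and let $p$ and $q$ be such limits at $-\infty$ and $+\infty$. Both belong to $\Omega$, and (9) gives $V(q)-V(p)\ge\int_{\mathbb R}D_U>0$. Since $V$ is $C^1$ and $V'=0$ on $F$, the compact set $V(F)$ has measure zero. Choose $c\in(V(p),V(q))$ with $d:=\operatorname{dist}(c,V(F))>0$, and put $\delta:=d/(2C+2)$. Call $t$ *calm* if
$$B_u(t)<\delta\quad\text{and}\quad\operatorname{dist}\big(V(y(t)),V(F)\big)<\delta .$$

If translates of $y$ converge to $Y$, then the same translates of $B_u$ converge locally uniformly to $B_{f(Y)}$. This has two consequences.

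First, there is $R>1$ such that $[S+1,S+R]$ contains a calm time for all large $S$. Otherwise some $Y\in\Omega$ would satisfy $B_{f(Y)}(t)\ge\delta$ or $\operatorname{dist}(V(Y(t)),V(F))\ge\delta$ at every $t\ge1$. This is impossible, because the limits of translates of $Y$ at $+\infty$ are constants in $F$.

Second, for all large $S$ and all $T\in[S,S+R]$,
$$V(y(T))\ge V(y(S))-C\big(B_u(S)+B_u(T)\big)-\delta. \tag{12}$$
Otherwise some member of $\Omega$ would violate (9).

Since $q\in\Omega$, there are arbitrarily large calm times $S$ with $V(y(S))>c$. For these, $V(y(S))>c+d-\delta$. By (12), every calm $T\in[S,S+R]$ then has $V(y(T))>c$. Repeating the argument from a calm time in $[S+1,S+R]$, we find that $V(y(T))>c$ at all later calm times. This contradicts $p\in\Omega$. ∎

Propositions 1 and 3 together give the main result.

**THEOREM 4.** *Let $f:[a,b]\to[a,b]$ be continuous, and let $A$ have a profile $k$ satisfying (7). Suppose that either*

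(a) $\displaystyle\int_0^\infty k(r)\sin\omega r\,dr>0$ *for every $\omega>0$; or*

(b) *$f$ is $L$-Lipschitz and (8) holds for some $\eta>0$.*

*Then, from every starting point, (1) converges to a fixed point of $f$.*

The single profile $k(r)=e^{-r}$ gives [2, Theorem 7(a)], after deleting steps with $t_n=0$ and starting beyond the last $t_n=1$. That case is due to Rhoades [13] and, for $t_n=1/(n+1)$, to Franks and Marzec [5]. Park [11] unifies results of this type, Deng and Ding [3] treat Ishikawa iterations of Lipschitz functions, and Sipoş [14] gives quantitative versions. Epperlein and Wirth [4] study iterations with moving averages for linear maps.

Several ideas in the proof are borrowed. Condition (a) is of the type introduced by Popov [12], and the additional term in (8) is of the type used by Yakubovich [17] for slope restrictions. Limit equations and energy estimates for Volterra equations appear in Miller [10], Londen [8] and Staffans [15]. The use of the smallness of $V(F)$ is familiar from stochastic approximation [1].

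## 2. Negative Results

We first show that condition (a) of Theorem 4 is exact when $K$ has no zeros on the imaginary axis.

**PROPOSITION 5.** *Suppose that $K(i\omega)$ is real and nonzero for some $\omega>0$. Then (1) diverges for some matrix with profile $k$, some continuous $f$ and some starting point.*

*Consequently, if $k$ satisfies (7) and $K$ has no imaginary zeros, then Theorem 4(a) gives a necessary and sufficient condition for convergence of (1) for all matrices with profile $k$, all continuous $f$ and all starting points.*

*Proof.* Write $K(i\omega)=1/\lambda$. Since $k$ is a density, $\Lambda:=|\lambda|>1$. Take a continuous self-map $f$ of $[-\Lambda,\Lambda]$ with $f(x)=\lambda x$ on $[-1,1]$ and $f(\Lambda)=-\Lambda$. Put $\tau_n:=\log n$, and prescribe
$$u_1=x_1:=\Lambda,\qquad x_n:=\cos\omega\tau_n\quad(n\ge2),\qquad u_{n+1}:=f(x_n).$$
Then $u(t)-\lambda\cos\omega t\to0$, so $\sum_jk_{n,j}u_j-x_n\to0$.

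For large $n$, the indices $j\le n$ with $\tau_j>\tau_n-4\pi/\omega$ include one with $u_j>(1+\Lambda)/2$ and one with $u_j<-(1+\Lambda)/2$. A convex combination of the row $[k_{n,j}]$ with the unit mass at one of these indices, the latter having weight $o(1)$, therefore produces exactly $x_n$. For the finitely many remaining $n\ge2$, express $x_n$ as a convex combination of $u_1=\Lambda$ and $u_2=-\Lambda$. The resulting matrix satisfies (3). It satisfies (4) with $H(r)$ equal to $\int_r^\infty k$ plus the indicator of an interval $[0,r_0]$.

Finally, $-\operatorname{Im}K(i\omega)/\omega$ tends to the mean of $k$ as $\omega\to0$. So if (a) fails, then $K(i\omega)$ is real for some $\omega>0$. ∎

In the next result the matrix is given in advance.

**PROPOSITION 6.** *Let $A$ have profile $k$ and positive diagonal entries. Suppose that $1+LK(s_0)=0$, where $L>0$ and $\operatorname{Re}s_0>0$. Then for every $\varepsilon>0$ there is an $(L+\varepsilon)$-Lipschitz self-map of $[-1,1]$, with a unique fixed point, for which (1) diverges from $u_1=1$.*

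*Proof.* Choose $\gamma\in(0,\operatorname{Re}s_0)$ so that $1+LK$ has no zero on the line $\operatorname{Re}s=\gamma$. Write $\|w\|:=\sup_te^{-\gamma t}|w(t)|$. Wiener's lemma, applied to the kernel $Le^{-\gamma r}k(r)$, gives $M$ such that
$$\|w\|\le M\|w+Lk*w\|\qquad\text{whenever }\|w\|<\infty. \tag{13}$$
Fix $h>0$ with $c:=|\int_0^he^{-s_0t}dt|>0$. We may assume that $\varepsilon<\frac12$, $4M\varepsilon\le1$ and $8M\varepsilon<c(\operatorname{Re}s_0-\gamma)$.

Let $\mathcal B$ consist of those $\varphi\in C^1[-1,1]$ with $\varphi(0)=0$ and $\max|\varphi'|<\varepsilon$. It is a Baire space in the $C^1$ norm. For $\varphi\in\mathcal B$ put
$$f(x):=\max\{-\tfrac12,\min\{\tfrac12,-Lx\}\}+\varphi(x).$$
This is an $(L+\varepsilon)$-Lipschitz self-map of $[-1,1]$ whose only fixed point is $0$. Each $x_n$ depends continuously on $\varphi$.

The set $G_n$ of those $\varphi$ for which $x_1,\dots,x_n$ are distinct and nonzero is open. By induction it is dense: for $\varphi\in G_n$, adding a small narrow bump at $x_n$ leaves $x_1,\dots,x_n$ unchanged and moves $x_{n+1}$, because $a_{n+1,n+1}>0$.

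Suppose that the iteration converges for every $\varphi$. By (5) the limit is $0$, so the closed sets
$$Z_l:=\{\varphi:|x_n|\le1/(2L)\text{ for all }n\ge l\}$$
cover $\mathcal B$. Baire's theorem gives a $\varphi\in\bigcap G_n$ that is interior to some $Z_l$.

Take a large $p\ge l$, and let $q$ be the first index with $\tau_q\ge\tau_p+h$. The $x_n$ are distinct, nonzero, and tend to $0$. Hence some $\beta\in C^1$ equals $1$ at $x_p,\dots,x_{q-1}$ and vanishes at $0$ and at all other $x_n$. Choose $\theta>0$ with $\varphi+\theta\beta\in Z_l$. Mark the corresponding iteration by a star, and put $w_j:=(u_j^*-u_j)/\theta$.

Then $w$ is bounded, and $w_j=0$ for $j\le p$. For $n\ge p$, the mean value theorem applied to $f+\theta\beta$ gives
$$w_{n+1}=-L_n\sum_ja_{n,j}w_j+\beta(x_n),\qquad|L_n-L|\le\varepsilon .$$
Translate the clock so that $\tau_p=0$. If $p$ is large, (5) yields
$$w+Lk*w=\mathbf 1_{[0,\tau_q)}+E,\qquad|E(t)|\le2\varepsilon\sup_{\sigma\le t}|w(\sigma)|,$$
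where $w$ and $E$ vanish for $t<0$. By (13), $\|w\|\le M(1+2\varepsilon\|w\|)$. Thus $\|w\|\le2M$ and $\|E\|\le4M\varepsilon$.

The Laplace transform of $w+Lk*w$ vanishes at $s_0$. Therefore
$$\Big|\int_0^{\tau_q}e^{-s_0t}dt\Big|\le\frac{4M\varepsilon}{\operatorname{Re}s_0-\gamma}<\frac c2 .$$
The left side tends to $c$ as $p\to\infty$, a contradiction. ∎

## 3. Cesàro and Hölder Iterations

A probability density $\chi$ on $[0,1]$ defines the *Hausdorff matrix*
$$a_{n,j}:=\binom{n-1}{j-1}\int_0^1t^{j-1}(1-t)^{n-j}\chi(t)\,dt,$$
whose diagonal entries are positive.

**PROPOSITION 7.** (a) *If $\chi\in L^p$ for some $p>1$, then its Hausdorff matrix has profile $k(r)=e^{-r}\chi(e^{-r})$ for the clock $\log n$.*

(b) *If $A_1,A_2$ have profiles $k_1,k_2$ for the same clock, then $A_1A_2$ has profile $k_1*k_2$.*

*Proof.* (a) Let $T_n\chi$ equal $na_{n,j}$ on $((j-1)/n,j/n]$. The linear operator $T_n$ is positive and preserves constants and integrals, so it is a contraction on $L^1$ and on $L^p$. The number $na_{n,j}$ is the mean of $\chi$ under a beta distribution with mean $j/(n+1)$ and variance at most $1/n$. Hence $T_n\chi\to\chi$ uniformly for continuous $\chi$, and so in $L^1$ for every integrable $\chi$. As $k_{n,j}=\int_{(j-1)/n}^{j/n}\chi$, this gives (3). Hölder's inequality gives (4) with $H(r):=\|\chi\|_pe^{-r(1-1/p)}$.

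(b) Two applications of (5), with continuity of translation in $L^1$, show that $(A_1A_2w)_n-(k_1*k_2*w)(\tau_n)\to0$ uniformly for $\sup|w_j|\le1$. This is (3). Condition (4) holds with $H_1(r/2)+H_2(r/2)$. ∎

The Cesàro mean $(C,\alpha)$ and the Hölder mean $(H,\alpha)$, for $\alpha>0$, correspond to $\chi(t)=\alpha(1-t)^{\alpha-1}$ and $\chi(t)=(\log(1/t))^{\alpha-1}/\Gamma(\alpha)$. Proposition 7(a) applies to both. With $P:=1/K$ we have
$$\begin{aligned}(C,\alpha):&\quad k(r)=\alpha e^{-r}(1-e^{-r})^{\alpha-1},&&P(s)=\frac{\Gamma(s+\alpha+1)}{\Gamma(\alpha+1)\Gamma(s+1)}=\prod_{j\ge1}\frac{1+s/j}{1+s/(j+\alpha)};\\(H,\alpha):&\quad k(r)=\frac{e^{-r}r^{\alpha-1}}{\Gamma(\alpha)},&&P(s)=(1+s)^\alpha .\end{aligned}$$
For $\alpha\ge1$ these profiles are bounded, unimodal and exponentially decaying, so they satisfy (7). For $\alpha<1$ they are unbounded, and we need a substitute for Lemma 2.

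**LEMMA 8.** *Let $k$ be either of these profiles, with $0<\alpha<1$. Every $X\in\mathcal S$ is monotone. Moreover, $g(X)\ge0$ if $X$ is nondecreasing, and $g(X)\le0$ if $X$ is nonincreasing.*

*Proof.* For $r>0$ put, in the Cesàro and Hölder cases respectively,
$$\rho(r):=\frac{(e^r-1)^{-\alpha}}{\Gamma(1+\alpha)\Gamma(1-\alpha)},\qquad\rho(r):=\frac{r^{-\alpha}}{\Gamma(1-\alpha)},$$
and put $\rho(r):=0$ for $r\le0$. On $(0,\infty)$ the function $\rho$ decreases to $0$ and $\rho''>0$. Laplace transforms show that the convolution of $\rho$ with $e^rk(r)$ equals $1$ on $(0,\infty)$. So if $Z$ is bounded and continuous and $W=k*Z$, then
$$\int_0^\infty\rho(r)e^{t-r}W(t-r)\,dr=\int_{-\infty}^te^\sigma Z(\sigma)\,d\sigma. \tag{14}$$

Let $U:=f(X)$. Fix $h>0$, and take $W:=X(\cdot+h)-X$ and $Z:=U(\cdot+h)-U$. Then $Z$ vanishes wherever $W$ does. Put $G(t):=\int_{-\infty}^te^\sigma W(\sigma)\,d\sigma$. By (14), $(\rho*G)''(t)=e^tZ(t)$.

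Suppose that $G$ has a positive maximum over some half-line $(-\infty,t_1]$ at a point $t_0<t_1$. Then $W(t_0)=Z(t_0)=0$. Since $k$ decreases on $(0,\infty)$, the function $|k(r+\varepsilon)-k(r)|$ has integral $O(|\varepsilon|^\alpha)$ over $\mathbb R$, and integral $O(|\varepsilon|)$ outside any fixed neighbourhood of $0$. Continuity of $Z$ therefore gives
$$W(t_0+\varepsilon)=\int\big(k(r+\varepsilon)-k(r)\big)Z(t_0-r)\,dr=o(|\varepsilon|^\alpha).$$
Hence $G(t_0+\varepsilon)-G(t_0)=o(|\varepsilon|^{1+\alpha})$.

For $\varepsilon>0$ let $\Delta_\varepsilon(r):=\rho(r+\varepsilon)-2\rho(r)+\rho(r-\varepsilon)$. This function has integral zero, vanishes for $r<-\varepsilon$, and is nonnegative for $r>\varepsilon$. Also $\int_{-\varepsilon}^\varepsilon|\Delta_\varepsilon|=O(\varepsilon^{1-\alpha})$. In the first integral below, the range $|r|\le\varepsilon$ thus contributes $o(\varepsilon^2)$. Fatou's lemma on the remaining range gives
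$$\begin{aligned}0=e^{t_0}Z(t_0)&=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\int\Delta_\varepsilon(r)\big(G(t_0-r)-G(t_0)\big)\,dr\\&\le\int_0^\infty\rho''(r)\big(G(t_0-r)-G(t_0)\big)\,dr<0,\end{aligned}$$
where the last inequality holds because $G(-\infty)=0<G(t_0)$.

This contradiction shows that once $G$ is positive it increases for ever. The same applies to $-G$. So $G$ is monotone, and $W$ does not change sign. If $X$ is not constant, choose $h$ with $W\not\equiv0$. For each $n$, the increments of $X$ over length $h/n$ have one sign, which must be that of $W$. By continuity $X$ is monotone.

Finally, put $\rho_1(r):=e^{-r}\rho(r)$, which has integral $1$, and $Y:=\rho_1*X$. Applying (14) to $X=k*U$ gives $U=Y+Y'$. Let $\rho_2(r):=\int_r^\infty\rho_1$ for $r>0$, and $\rho_2(r):=0$ otherwise. Then $X-Y=\rho_2*dX$, and $Y'=\rho_1*dX$ almost everywhere. Hence
$$g(X)=U-X=(\rho_1-\rho_2)*dX\quad\text{almost everywhere}.$$
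Since $\rho$ decreases, $\rho_2\le\rho_1$. The sign assertions follow by continuity of $g(X)$. ∎

**THEOREM 9.** *Let $A$ be $(C,\alpha)$ or $(H,\alpha)$. If $0<\alpha\le2$, then (1) converges to a fixed point for every continuous $f:[a,b]\to[a,b]$ and every starting point. If $\alpha>2$, then it diverges for some Lipschitz $f$ and some starting point.*

*Proof.* *Case (i): $1\le\alpha\le2$.* The argument of $P(i\omega)$, for $\omega>0$, is
$$\sum_{j\ge1}\Big(\arctan\frac\omega j-\arctan\frac\omega{j+\alpha}\Big)\qquad\text{or}\qquad\alpha\arctan\omega .$$
Both expressions are positive and increase with $\alpha$. At $\alpha=2$ they equal $\arctan\omega+\arctan(\omega/2)$ and $2\arctan\omega$, which are less than $\pi$. Thus $\operatorname{Im}K(i\omega)<0$, and Theorem 4(a) applies.

*Case (ii): $0<\alpha<1$.* By Proposition 1 it suffices to show that every member of $\Omega$ is constant. These functions take values in $J$, so we may assume that $J$ is not a point.

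Suppose that $g>0$ on an interval $[c',c]$ interior to $J$, with $c'<c$. There are intervals $[S_j,T_j]$, with $S_j\to\infty$, on which $c'\le y\le c$, and with $y(S_j)=c$ and $y(T_j)=c'$. Pass to a subsequence along which $y(S_j+\cdot)\to X$. As $g(X(0))>0$, Lemma 8 shows that $X$ is nondecreasing. It cannot take the value $c'$ on $[0,\infty)$, so $T_j-S_j\to\infty$ and $X\equiv c$ on $[0,\infty)$. Letting $t\to\infty$ in (6) gives $f(c)=c$, a contradiction.

Negative values of $g$ are excluded in the same way, so $J\subset F$. Each $X\in\Omega$ is now monotone and satisfies $X=k*X$. Since $k>0$ on $(0,\infty)$, it is constant.

*Case (iii): $\alpha>2$.* As $\omega$ runs from $0$ to $\infty$, the continuous argument of $P(1+i\omega)$ runs from $0$ to $\alpha\pi/2>\pi$. In the Cesàro case this follows from Stirling's formula. So $P(s_0)$ is a negative number $-L$ for some $s_0$ with real part $1$, and Proposition 6 applies. ∎

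The case $\alpha=2$ answers, for both means, the question left open in [2, Example 14(c)]. Beyond order two, Theorem 4(b) gives sharp constants.

**THEOREM 10.** *Let $A$ be $(H,\alpha)$ with real $\alpha>2$, or $(C,\alpha)$ with integer $\alpha\ge3$. Let $\omega_0>0$ be the point at which the continuous argument of $P(i\omega)$ equals $\pi$, and put $L_*:=|P(i\omega_0)|$.*

(a) *If $f$ is $L$-Lipschitz with $L<L_*$, then (1) converges to a fixed point from every starting point.*

(b) *For every $L>L_*$, (1) diverges for some $L$-Lipschitz $f$ and some starting point.*

*For $(H,\alpha)$ the constant is $L_*=\sec^\alpha(\pi/\alpha)$.*

*Proof.* Here $P(s)$ is $(1+s)^\alpha$ or $\prod_{j=1}^\alpha(1+s/j)$. Write $P(i\omega)=e^{\ell(\omega)+i\phi(\omega)}$. On $(0,\infty)$ the function $\phi'$ is positive and decreasing, and $\omega\ell'(\omega)$ is positive and increasing.

(a) Put $Q(\omega):=\operatorname{Im}P(i\omega)/\omega$, $M(\omega):=|P(i\omega)|^2$, and
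$$\eta:=-\frac{Q'(\omega_0)}{M'(\omega_0)}=\frac{\phi'(\omega_0)}{2L_*\omega_0\ell'(\omega_0)}>0 .$$
Since $Mm=Q+\eta(M-L^2)$, Theorem 4(b) applies once we prove
$$Q+\eta(M-L_*^2)\ge0\qquad(\omega>0). \tag{15}$$

For $\omega\ge\omega_0$, the left side of (15) multiplied by $\omega e^{-\ell}$ is
$$\sin\phi(\omega)+2\eta L_*\,\omega\sinh\big(\ell(\omega)-\ell(\omega_0)\big).$$
This is nonnegative, because
$$\sin\phi(\omega)\ge\pi-\phi(\omega)\ge-\phi'(\omega_0)(\omega-\omega_0),$$
$$\omega\sinh\big(\ell(\omega)-\ell(\omega_0)\big)\ge\int_{\omega_0}^\omega\sigma\ell'(\sigma)\,d\sigma\ge\omega_0\ell'(\omega_0)(\omega-\omega_0).$$

Now let $0<\omega\le\omega_0$. The left side of (15) and its derivative vanish at $\omega_0$. It therefore suffices to prove convexity in a suitable variable.

In the Cesàro case use $v:=\omega^2$. Then $M=\prod_{j=1}^\alpha(1+v/j^2)$ is convex. Also $Q$ is a polynomial in $v$ of degree $\lfloor(\alpha-1)/2\rfloor$, with $Q(0)>0$. The points where $\phi=j\pi$, $0<j<\alpha/2$, account for all its zeros $v_j$, and the smallest is $\omega_0^2$. Thus $Q=Q(0)\prod(1-v/v_j)$ is convex on $[0,\omega_0^2]$.

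In the Hölder case use the variable $M$. We must show that $-Q'/M'$ decreases. With $q(\omega):=\operatorname{Im}(1+i\omega)^\alpha$,
$$-\frac{Q'}{M'}=\frac{q-\omega q'}{2\alpha\,\omega^3(1+\omega^2)^{\alpha-1}} .$$
Numerator and denominator vanish at $0$. For $\omega=\tan\theta$, the quotient of their derivatives is
$$\frac{\alpha-1}2\cdot\frac{\sin((\alpha-2)\theta)}{\theta}\cdot\frac{\theta}{\tan\theta}\cdot\frac{\cos^{\alpha-2}\theta}{3+(2\alpha+1)\tan^2\theta}.$$
Each variable factor is positive and decreasing for $0<\theta\le\pi/\alpha$, that is, for $0<\omega\le\omega_0$. So $-Q'/M'$ is a running weighted mean of a decreasing function, and it decreases. This proves (15).

(b) The derivative of $\log P$ at $i\omega_0$ is $\phi'(\omega_0)-i\ell'(\omega_0)$, which has positive real part. By the inverse function theorem, $P(s)=-L'$ has a solution with $\operatorname{Re}s>0$ for every $L'$ slightly larger than $L_*$. Choose such an $L'<L$ and apply Proposition 6. ∎

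**EXAMPLE 11.** (a) The critical constants for $(H,3)$, $(H,4)$, $(C,3)$ and $(C,4)$ are $8$, $4$, $10$ and $21/4$. For integer $\alpha$, the number $\sec^\alpha(\pi/\alpha)$ is known from the secant condition for linear stability of feedback loops [16]. Theorem 10 shows that it also governs global convergence of the iteration, with no assumption that $f$ is monotone or has only one fixed point.

(b) Consider two weighted means with steps $t_n,t_n'\in(0,1)$, where $t_n\to0$, $\sum t_n=\infty$ and $t_n'/t_n\to\lambda\in(0,\infty)$. The increments of their clocks have ratio tending to $\lambda$. So, for the clock of the first mean, the second has profile $\lambda e^{-\lambda r}$: we have $a_{n,j}/k_{n,j}\to1$ uniformly for bounded $\tau_n-\tau_j$, and the tails are uniformly exponentially small. By Proposition 7(b) the product has a profile with $P(s)=(1+s)(1+s/\lambda)$, and Theorem 4(a) gives convergence for every continuous $f$. This complements [2, Theorem 13], which is suited to products in which one factor averages much more slowly than the other.

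We have not decided the case $L=L_*$ in Theorem 10, nor found the critical constant for Cesàro means of non-integer order greater than two.

## 4. Segmenting Iterations with Long Steps

We finish by sharpening [2, Theorem 7(b)], allowing the steps to reach $2/(L+1)$.

**THEOREM 12.** *Let $L\ge1$ and $0\le t_n\le2/(L+1)$. Then (2) converges to a fixed point, for every $L$-Lipschitz self-map of a compact interval and every starting point, if and only if*
$$\sum_nt_n\big(2-(L+1)t_n\big)=\infty. \tag{16}$$
*For sufficiency it is enough that $f$ be continuous and $f(x)+Lx$ be nondecreasing.*

*Proof.* Assume (16), and put $c:=(L+1)/2$. As $g(x)+2cx$ is nondecreasing,
$$V(\xi)-V(x_n)\ge g(x_n)(\xi-x_n)-c(\xi-x_n)^2 .$$
Hence $V(\xi)\ge V(x_n)$ for $\xi$ between $x_n$ and $x_{n+1}$, and
$$V(x_{n+1})-V(x_n)\ge t_n(1-ct_n)\,g(x_n)^2. \tag{17}$$
So $V(x_n)$ increases to a limit $V^*$, and (16) gives $\liminf|g(x_n)|=0$. It remains to prove that $\{x_n\}$ converges.

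Suppose that $p:=\liminf x_n<q:=\limsup x_n$. Each point of $(p,q)$ lies between $x_n$ and $x_{n+1}$ infinitely often, so $V\ge V^*$ on $[p,q]$. If some $x_n$ lay in $[p,q]$, then $V(x_j)=V^*$ for all $j\ge n$. By (16) and (17), some later $x_j$ would be a fixed point, and the sequence would be constant from then on.

Thus $p$ and $q$ are the only cluster points, and the sequence jumps between their neighbourhoods infinitely often in both directions. It follows that $g(p)>0>g(q)$, contrary to $\liminf|g(x_n)|=0$.

Conversely, suppose that the series converges, and put $s_n:=(L+1)t_n$. Since $(1-s_n)^2=1-s_n(2-s_n)$, we have $\prod_{n\ge l}|1-s_n|>0$ for some $l$. With $\delta:=1/(2l+L)$, define
$$f(x):=x-(L+1)\max\{-\delta,\min\{\delta,x\}\}.$$
This is an $L$-Lipschitz self-map of $[-1,1]$ whose only fixed point is $0$. Each step of (2) has length at most $2\delta$. The point $x_l$ depends continuously on $x_1$, is $0$ when $x_1=0$, and exceeds $\delta$ when $x_1=1$. So some starting point gives $x_l=\delta$. Then $|x_n|=\delta\prod_{j=l}^{n-1}|1-s_j|$ for $n>l$, which stays away from $0$. ∎

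Inequality (17) is the usual descent estimate for gradient methods. For $L=1$, (16) is Groetsch's condition [6]. The case of constant steps below $2/(L+1)$ goes back to Hillam [7].

## References

1. M. Benaïm, Dynamics of stochastic approximation algorithms, *in* "Séminaire de Probabilités XXXIII," Lecture Notes in Mathematics, Vol. 1709, pp. 1–68, Springer-Verlag, Berlin, 1999.
2. D. Borwein and J. Borwein, Fixed point iterations for real functions, *J. Math. Anal. Appl.* **157** (1991), 112–126.
3. L. Deng and X. P. Ding, Ishikawa's iterations of real Lipschitz functions, *Bull. Austral. Math. Soc.* **46** (1992), 107–113.
4. J. Epperlein and F. Wirth, Moving-average iteration of linear maps, arXiv:2609.21442, 2026.
5. R. L. Franks and R. P. Marzec, A theorem on mean-value iterations, *Proc. Amer. Math. Soc.* **30** (1971), 324–326.
6. C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.* **40** (1972), 369–372.
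7. B. P. Hillam, A generalization of Krasnoselski's theorem on the real line, *Math. Mag.* **48** (1975), 167–168.
8. S.-O. Londen, On a nonlinear Volterra integral equation, *J. Differential Equations* **14** (1973), 106–120.
9. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.* **4** (1953), 506–510.
10. R. K. Miller, Asymptotic behavior of solutions of nonlinear Volterra equations, *Bull. Amer. Math. Soc.* **72** (1966), 153–156.
11. S. Park, A general principle of fixed point iterations on compact intervals, *J. Korean Math. Soc.* **17** (1981), 229–234.
12. V. M. Popov, Absolute stability of nonlinear systems of automatic control, *Automat. Remote Control* **22** (1961), 857–875.
13. B. E. Rhoades, Fixed point iterations using infinite matrices, *Trans. Amer. Math. Soc.* **196** (1974), 161–176.
14. A. Sipoş, Rates of metastability for iterations on the unit interval, arXiv:2008.03934, 2020.
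15. O. J. Staffans, Nonlinear Volterra integral equations with positive definite kernels, *Proc. Amer. Math. Soc.* **51** (1975), 103–108.
16. C. D. Thron, The secant condition for instability in biochemical feedback control, I, *Bull. Math. Biol.* **53** (1991), 383–401.
17. V. A. Yakubovich, The method of matrix inequalities in the stability theory of nonlinear control systems, II, *Automat. Remote Control* **26** (1965), 577–592.
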